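# ON THE LOCAL CONVERGENCE OF NEWTON RELAXATION AND PROJECTION METHODS AT ARBITRARY SOLUTIONS OF SUBANALYTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Finitely many conditions $f_i(x)\in K_i$, with $f_i$ real analytic and $K_i$ closed and subanalytic, are treated by Newton steps for the scalar equations $d(f_i(x),K_i)=0$. The steps may be taken in any order or averaged, with total relaxation at most $2-\varepsilon$ and no line search. We prove that every such sequence started sufficiently near a solution converges. Its limit is a solution if each condition receives infinite total weight. No convexity, rank, transversality or error bound assumption is made. The proof constructs, near a common zero of finitely many Lipschitz subanalytic functions $g_i$, one convex function $V$ with $\langle\nabla V,\nabla g_i\rangle=g_i\log(1/|g_i|)+O(|g_i|)$. Local convergence follows for Newton's method on one analytic equation in $n$ unknowns, for the nonlinear Kaczmarz method on analytic systems, and for successive projections on finitely many closed semialgebraic sets.

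**Introduction.** Ben-Israel [6] proposed to solve $f(x)\in K$ by linearizing both the map $f$ and the convex set $K$. He used generalized inverses, so that a step is defined even where the Jacobian is singular. His convergence theorems, however, impose conditions which can fail at a singular solution. Later theorems for undamped Newton steps likewise assume constant rank, an error bound, a special type of singularity, or some form of convexity.

In one variable no such assumption is needed: Newton's method converges near every zero of an analytic function, whatever its multiplicity. We show that this remains true in any number of variables. It also holds for any finite system of analytic equations, analytic inequalities and closed subanalytic constraints, provided that each condition is linearized to a single hyperplane. Two basic estimates of the convex theory carry over as well, up to a factor which tends to 1 as the starting point approaches the solution.

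The methods considered need not decrease the residual, and their paths can have infinite length. Convergence comes from a substitute for Fejér monotonicity. Near a common zero, finitely many Lipschitz subanalytic functions satisfy an approximate Euler identity with respect to the gradient of a single convex function. This function takes the place of the squared distance to a solution.

Section 0 fixes notations and states the results that we quote. Section 1 describes the problems, the methods and the earlier work. The identity and the convergence theorem are proved in Section 2. Section 3 contains applications, and examples which mark the limits of the theorem. In particular, the theorem does not extend to the Newton method that inverts the full Jacobian of two or more equations.

## §0. Preliminaries and Notations

**0.1** We write $\langle x,y\rangle$ and $\|x\|$ for the Euclidean inner product and norm, and $B(x,r)$ for the closed ball. For a nonempty closed set $K$, $d(x,K)$ is the distance from $x$ to $K$ and $P_K(x)$ is the set of nearest points. For a matrix $A$, $\|A\|$ is the spectral norm and $A^+$ is the Moore–Penrose inverse. $C^{1,1}$ is the class of functions with Lipschitz gradient. For $t>0$, and for a vector or scalar $u$, put

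$$\ell(t)=\log(1/t),\qquad E(u)=\ell(\|u\|)\,u,\qquad E(0)=0. \tag{1}$$

We read $t^2\ell(t)$ as $0$ at $t=0$. The letter $C$ denotes constants which may change from line to line. These constants, and those implied by $O(\cdot)$, do not depend on the variable points or scales.

**0.2** A set is *subanalytic* if it is locally the projection of a bounded semianalytic set; see [7]. Semialgebraic sets are subanalytic. We call a real function *tame near* $a$ if, on some closed ball centered at $a$, it is Lipschitz and has a subanalytic graph. Analytic functions are tame. So is $d(f(\cdot),K)$ when $f$ is analytic and $K$ is nonempty, closed and subanalytic.

For a Lipschitz function $g$, the *generalized gradient* $\partial g(x)$ is the convex hull of the limits of $\nabla g(x')$ as $x'\to x$ through points of differentiability [8].

**0.3** Four known results will be used.

(A) *Lipschitz stratification* (Parusiński [21, §1]; the notion is due to Mostowski [18]; see also [19]). Let $X\subset R^N$ be a closed ball centered at $0$. Let finitely many compact subanalytic subsets of $X$ be given, one of them $\{0\}$. There are compact subanalytic sets

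$$X=X_N\supset X_{N-1}\supset\cdots\supset X_0\supset X_{-1}=\emptyset$$

with the following properties. Each $S_j=X_j\setminus X_{j-1}$ is empty or a smooth submanifold of dimension $j$. Its components are called *strata*, and each given set is a union of strata.

Let $T_x$ be the tangent space at $x$ of the stratum through $x$. Call a vector field *tangent* if its value at each $x$ lies in $T_x$. If $j\ge1$ and $X_{j-1}\subset Y\subset X_j$, then every tangent field on $Y$ with Lipschitz constant $\Lambda$ extends to a tangent field on $X$ with Lipschitz constant $C\Lambda$, where $C$ is independent of $Y$. (The usual statement also involves a bound for the field on $X_0$. Here that bound is zero.)

(B) *Rectilinearization* (Hironaka). Let $\Omega\subset R^k$ be bounded and subanalytic, and let finitely many polynomials $\pi$ be given. There are finitely many analytic maps $\psi$, each defined on a neighborhood of $[-1,1]^k$, such that:

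- the sets $\psi([-1,1]^k)$ cover $\Omega$;
- whether $\psi(t)\in\Omega$ depends only on the signs $(+,0,-)$ of the coordinates of $t$;
- each $\pi\circ\psi$ is identically zero, or is a monomial times a nowhere vanishing analytic function.

To obtain this form, first apply [7, Theorem 0.2]. Then apply [7, Corollary 4.9] to the product of the coordinates and the nonzero pulled-back polynomials, and pass to a finite covering by charts.

(C) *Uniform finiteness* (Gabrielov; see [7, Theorem 3.14]). The intersections of a bounded subanalytic set with affine subspaces have a uniformly bounded number of connected components.

(D) *Whitney extension* (see [23, Ch. VI]). Let $Y\subset R^N$ be bounded. Let $\zeta:Y\to R^N$ be Lipschitz, with $|\langle\zeta(x),z-x\rangle|\le C\|z-x\|^2$ for $x,z\in Y$. Then there is $U\in C^{1,1}(R^N)$ with $U=0$ and $\nabla U=\zeta$ on $Y$.

## §1. Problems and Methods

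**1.1** *Problems.* Let $f_i$ be real analytic maps from an open subset of $R^n$ into $R^{m_i}$. Let $K_i\subset R^{m_i}$ be nonempty closed subanalytic sets, not necessarily convex.

Problem 1: *Find $x$ such that*

$$f_i(x)\in K_i,\qquad i=1,\dots,p. \tag{2}$$

Problem 2: *Given tame functions $g_1,\dots,g_p$, find $x$ such that*

$$g_i(x)=0,\qquad i=1,\dots,p. \tag{3}$$

Problem 1 is the case

$$g_i(x)=d(f_i(x),K_i) \tag{4}$$

of Problem 2.

**1.2** *Methods.* At $x_\nu$ choose any $s_{\nu i}\in\partial g_i(x_\nu)$. The Newton correction for the $i$-th equation is $u_{\nu i}=(s_{\nu i}^T)^+g_i(x_\nu)$. It equals $g_i(x_\nu)s_{\nu i}/\|s_{\nu i}\|^2$ if $s_{\nu i}\ne0$, and it is zero otherwise. By *Newton relaxation* we mean the iteration

$$x_{\nu+1}=x_\nu-\sum_{i=1}^p h_{\nu i}u_{\nu i},\qquad \nu=0,1,\dots, \tag{5}$$

where, for a fixed $\varepsilon\in(0,2)$,

$$h_{\nu i}\ge0,\qquad \sum_{i=1}^p h_{\nu i}\le2-\varepsilon. \tag{6}$$

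The weights are otherwise arbitrary. They may select the equations cyclically, greedily or at random, or they may average the corrections.

For Problem 1, let $y\in P_{K_i}(f_i(x))$ and $r=f_i(x)-y\ne0$. The function $\|f_i(\cdot)-y\|$ is smooth near $x$, majorizes (4), and equals it at $x$. Hence its gradient $f_i'(x)^Tr/\|r\|$ belongs to $\partial g_i(x)$. The corresponding correction is

$$u=\frac{\|r\|^2}{\|f_i'(x)^Tr\|^2}\,f_i'(x)^Tr=\bigl(\Pi f_i'(x)\bigr)^+r, \tag{7}$$

where $\Pi$ is the orthogonal projection on the line spanned by $r$. For convex $K_i$, the step $-u$ is the shortest one that takes the linearization of $f_i$ to the hyperplane through $y$ with normal $r$, which supports $K_i$.

**1.3** *Relations with known methods and results.*

(i) *Newton methods.* The first method of [6] is

$$x_{\nu+1}=x_\nu-f'(x_\nu)^+\bigl(f(x_\nu)-P_K(f(x_\nu))\bigr). \tag{8}$$

For scalar $f$ it is (5), (7) with $p=1$ and unit weight. For vector $f$, the step (7) is the second method of [6] with a particular scalar operator $T_\nu$. Convergence of (8) for $K=\{0\}$ is known when the gradient does not vanish [15] and, more generally, under constant rank [10]. A version with truncated rank converges at semiregular zeros [26]. For the erratic behavior of Newton's method at irregular singularities see [12].

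(ii) *Convex problems.* If the $g_i$ are convex and nonnegative, (5) comprises Polyak's method [22] and the classical relaxation methods [2], [4]. For every solution $a$ one then has the Fejér inequality

$$\|x_{\nu+1}-a\|^2\le\|x_\nu-a\|^2-\varepsilon\sum_i h_{\nu i}\|u_{\nu i}\|^2. \tag{9}$$

Nonconvex extensions retain an inequality of this kind by assuming a tangential cone condition [24] or star-convexity [25]. In [9], Polyak steps are interlaced with short gradient steps under a fourth-order growth condition.

(iii) *Nonconvex projections.* For $f_i(x)=x$ the method consists of relaxed projections. Local convergence is known under transversality or error bounds, together with regularity of the sets [16], [17]. For two sets, transversality alone suffices [11]. Without transversality, Drusvyatskiy, Ioffe and Lewis [11] showed that alternating projections on two semialgebraic sets, one of them bounded, approach the intersection when started near it. Noll and Rondepierre [20] proved convergence of the iterates for two subanalytic sets, one of which satisfies a Hölder regularity condition. Corollary 3 below needs no such condition, and allows any finite number of sets in any order.

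(iv) *Tame descent methods.* The Łojasiewicz inequality gives convergence of many descent methods [1], [3], including averaged projections. But (5) need not decrease the residual. For $g(t_1,t_2)=t_1^4+t_2^2$, one Newton step from $(t,t^3)$ raises $g$ from about $t^4$ to about $t^2/100$. Lipschitz stratifications were used earlier by Lai and Song [14] to study subgradient sequences with vanishing step sizes.

## §2. Convergence Theorems

**2.1** *A logarithmic Euler identity.* If $g$ is a monomial and $V(x)=\frac12\sum_kx_k^2\ell(|x_k|)$, then $\langle\nabla V,\nabla g\rangle=E(g)+O(|g|)$. Such a $V$ exists for any finite family of tame functions with a common zero, in the original Euclidean coordinates.

**THEOREM 1.** *Assumptions: $g_1,\dots,g_p$ are tame near $a\in R^n$ and vanish at $a$.*

*Conclusions: There are an open ball $\mathcal U$ centered at $a$, a convex function $V\in C^1(\mathcal U)$ with $V(a)=0$, and a constant $C$, such that for all $x,z\in\mathcal U$, all $i$ and all $s\in\partial g_i(x)$:*

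$$\|\nabla V(x)-E(x-a)\|\le C\|x-a\|, \tag{10}$$

$$V(z)\le V(x)+\langle\nabla V(x),z-x\rangle+\tfrac12\|z-x\|^2\bigl(\ell(\|z-x\|)+C\bigr), \tag{11}$$

$$|\langle\nabla V(x),s\rangle-E(g_i(x))|\le C|g_i(x)|. \tag{12}$$

The exact coefficients of the logarithms in (11) and (12) are what will permit the full range (6) of relaxation.

*Proof.* Take $a=0$ and $N=n+1$. Let $X\subset R^N$ be a closed ball about $0$, of radius at most $1/4$, over which the $g_i$ are Lipschitz with subanalytic graphs. Apply (A) to $\{0\}$ and to the intersections of $X$ with $R^n\times\{0\}$ and with the graphs of the $g_i$.

Let $P_x$ be the orthogonal projection on $T_x$, and let $Q_x=I-P_x$. Put $d_j(x)=d(x,X_j)$ for $0\le j\le N$, and $d_{-1}\equiv1$. On $X$ we have $0=d_N\le\dots\le d_0<1$.

We shall construct an explicit function $W$ whose gradient has the required logarithmic increments. We then add a $C^{1,1}$ function which makes the gradient tangent.

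*Step 1. Local structure of the strata.* Let $y\in S_j$, $r=d_{j-1}(y)$ and $v\in T_y$. Extend by (A) the field which is $0$ on $X_{j-1}$ and $v$ at $y$. We obtain a tangent field $\eta$ on $X$ with

$$\eta(y)=v,\qquad \operatorname{Lip}\eta\le C\|v\|/r. \tag{13}$$

(For $j=0$ take $\eta=0$.) Since $Q_z\eta(z)=0$, it follows that

$$\|Q_zP_y\|\le C\|z-y\|/r\quad(z\in X),\qquad \|P_z-P_y\|\le C\|z-y\|/r\quad(z\in S_j). \tag{14}$$

For the second inequality, recall that $\|P_z-P_y\|=\|Q_zP_y\|$ for subspaces of equal dimension.

We claim that there are constants $c\in(0,1/20)$ and $M$, independent of $y$, such that $X_j\cap B(y,cr)$ is covered by at most $M$ graphs

$$\Gamma_k=\{y+t+\varphi_k(t):t\in D\}\subset S_j,\qquad D=\{t\in T_y:\|t\|<2cr\},$$

where $\varphi_k:D\to T_y^\perp$ is smooth and 1-Lipschitz, and

$$\|\varphi_k(t)-\varphi_k(0)\|\le C\|t\|\bigl(\|t\|+\|\varphi_k(0)\|\bigr)/r, \tag{15}$$

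$$\|Q_x(z-x)\|\le C\|z-x\|^2/r\qquad(x,z\in\Gamma_k). \tag{16}$$

For $j=0$ the graphs are points of the finite set $X_0$. For $j\ge1$, choose $c$ so that (14) gives $\|P_z-P_y\|\le1/2$ on $X_j\cap B(y,10cr)$, a set which lies in $S_j$. There $T_z$ is the graph of a linear map $T_y\to T_y^\perp$ of norm at most $2\|P_z-P_y\|\le1$. So, in the interior of that ball, $z\mapsto P_y(z-y)$ is a local diffeomorphism from $S_j$ to $T_y$, and lifting a path multiplies its length by at most $\sqrt2$.

Let $z\in X_j\cap B(y,cr)$. A segment in $D$ issuing from $P_y(z-y)$ has length less than $3cr$. Its lift from $z$ stays in the compact set $X_j\cap B(y,6cr)$, and therefore exists to the end. These lifts form a graph over $D$ through $z$. Two such graphs which meet coincide, since $D$ is connected. Distinct graphs therefore give distinct isolated points $y+\varphi_k(0)$ of $X_j\cap(y+T_y^\perp)$, and (C) bounds their number.

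By (14), $\|\varphi_k'(t)\|\le C(\|t\|+\|\varphi_k(0)\|)/r$, which gives (15). Two points $x,z\in\Gamma_k$ are joined in $\Gamma_k$ by a curve of length at most $\sqrt2\|z-x\|$. Apply (14) at $x$, where $d_{j-1}(x)\ge r/2$. It shows that the unit tangent of this curve has $Q_x$-component at most $C\|z-x\|/r$. Integration gives (16).

*Step 2. The function $W$.* For $x\in R^N$ and $0<\lambda\le1$ let

$$q_\lambda(x)=\tfrac12\max\{d_j(x)^2:\ 0\le j\le N,\ d_j(x)\le2\lambda\},$$

the maximum of the empty set being $0$. Fix a smooth function $\chi\ge0$ with integral 1, supported in the unit ball. Let $W_\lambda$ be the convolution of $q_\lambda$ with $\lambda^{-N}\chi(\cdot/\lambda)$. Since $0\le q_\lambda\le2\lambda^2$, the derivatives of $W_\lambda$ satisfy

$$\|W_\lambda^{(k)}(x)\|\le C\lambda^{2-k},\qquad k=0,1,2,3. \tag{17}$$

Thus

$$W=\int_0^1W_\lambda\,\frac{d\lambda}{\lambda}$$

is a $C^1$ function. We show that, for $y\in S_j$ and $r=d_{j-1}(y)$,

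$$\int_0^r\|W_\lambda''(y)-Q_y\|\,\frac{d\lambda}\lambda\le C. \tag{18}$$

The norm under the integral is bounded, so only $\lambda<cr/4$ need be considered. For such $\lambda$ and $x\in B(y,\lambda)$ we have $d_j(x)\le\lambda$ and $d_{j-1}(x)>2\lambda$. Hence $q_\lambda(x)=\frac12d_j(x)^2$. With the graphs of Step 1 put

$$w_k=\|\varphi_k(0)\|,\qquad \tau(\lambda)=\frac\lambda r+\sum_{k:\,w_k\le4\lambda}\frac{w_k}\lambda .$$

The number $\tau(\lambda)$ controls the flatness of $X_j$ at scale $\lambda$, in the manner of Jones [13].

Applying (15) to the graph through $y$ gives $d_j(x)\le\|Q_y(x-y)\|+C\lambda^2/r$. In the other direction, a point $z\in X_j$ nearest to $x$ lies in $B(y,2\lambda)$. So $z=y+t+\varphi_k(t)$ for some $k$, with $\|t\|\le2\lambda$ and $w_k\le4\lambda$. By (15), $\|Q_y(z-y)\|\le w_k+C\lambda^2/r$. Therefore

$$d_j(x)\ge\|Q_y(x-z)\|\ge\|Q_y(x-y)\|-C\lambda\tau(\lambda).$$

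The two bounds together give

$$\bigl|q_\lambda(x)-\tfrac12\|Q_y(x-y)\|^2\bigr|\le C\lambda^2\tau(\lambda)\qquad\text{on }B(y,\lambda).$$

Convolution preserves the Hessian $Q_y$ of the quadratic, so $\|W_\lambda''(y)-Q_y\|\le C\tau(\lambda)$. Since $\int_0^r\tau(\lambda)\,d\lambda/\lambda\le1+4M$, (18) follows.

*Step 3. Increments of $\nabla W$.* For $x\in X$ and $0<\delta\le1$ we construct a symmetric positive semidefinite matrix $G=G(x,\delta)$ such that, for all $z\in X\cap B(x,\delta)$,

$$\nabla W(z)-\nabla W(x)=(\ell(\delta)I-G)(z-x)+O(\delta), \tag{19}$$

$$\|Q_zG\|\le C. \tag{20}$$

For $0\le j\le N$ put $\alpha_j=\max(\delta,d_j(x))$ and $\beta_j=d_{j-1}(x)/2$. Let $J=\{j:\alpha_j<\beta_j\}$. The intervals $[\alpha_j,\beta_j]$, $j\in J$, are disjoint. They cover $[\delta,1]$ except for a set of $d\lambda/\lambda$-measure at most $(N+1)\log2$.

For $j\in J$ choose $y_j\in X_j$ nearest to $x$. Then $d_{j-1}(y_j)>\beta_j$, so $y_j\in S_j$. Define

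$$G=\sum_{j\in J}\log(\beta_j/\alpha_j)\,P_{y_j}. \tag{21}$$

By (17), $\|W_\lambda''(x)-W_\lambda''(y_j)\|\le C\alpha_j/\lambda$. Combining this with (18) at the points $y_j$, we get

$$\int_\delta^1W_\lambda''(x)\,\frac{d\lambda}\lambda=\sum_{j\in J}\log(\beta_j/\alpha_j)\,Q_{y_j}+O(1)=\ell(\delta)I-G+O(1).$$

Again by (17), the difference $\nabla W_\lambda(z)-\nabla W_\lambda(x)$ is $O(\lambda)$ for $\lambda\le\delta$. For $\lambda\ge\delta$ it is $W_\lambda''(x)(z-x)+O(\delta^2/\lambda)$. Integration gives (19).

Since $\|z-y_j\|\le2\alpha_j$, (14) gives $\|Q_zP_{y_j}\|\le C\alpha_j/\beta_j$. As $t\ell(t)\le1$, this proves (20).

If $z-x\perp T_x$, then $G(z-x)=GQ_x(z-x)$, and $\|GQ_x\|=\|Q_xG\|\le C$. Taking $\delta=\|z-x\|$ we obtain

$$\nabla W(z)-\nabla W(x)=E(z-x)+O(\|z-x\|)\qquad\text{whenever }x,z\in X,\ z-x\perp T_x. \tag{22}$$

*Step 4. Tangent vectors at finitely many points.* We claim that for any $N+2$ points $x_k\in X$, not necessarily distinct, there are $v_k\in T_{x_k}$ with

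$$v_k-v_l=E(x_k-x_l)+O(\|x_k-x_l\|)\qquad\text{for all }k,l. \tag{23}$$

The tuple $\omega=(x_k)$ lies in one of finitely many products $\Omega$ of sets $S_j$. Each such product is a bounded subanalytic submanifold. Apply (B) to $\Omega$ and to the linear forms $\pi$ which give the coordinates of the differences $x_k-x_l$.

Write $\omega=\psi(t)$ with $t$ in the cube. Let $\dot t$ be the vector with coordinates $E(t_m)$. For small $|\sigma|$, the coordinates of $t+\sigma\dot t$ have the same signs as those of $t$. So the curve $\psi(t+\sigma\dot t)$ lies in $\Omega$, and its velocity $v=(v_k)$ at $\sigma=0$ is tangent to $\Omega$.

If $\pi(\omega)=0$, then $\pi$ vanishes along this curve, and $\pi(v)=0$. Otherwise $\pi\circ\psi$ is a monomial $\prod t_m^{\mu_m}$ times a function whose logarithm, in absolute value, and logarithmic gradient are bounded on the cube. Since $\dot t$ is bounded,

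$$\pi(v)=\pi(\omega)\Bigl(\sum_{\mu_m>0}\mu_m\ell(|t_m|)+O(1)\Bigr)=E(\pi(\omega))+O(|\pi(\omega)|).$$

There are finitely many maps $\psi$, so the constant is uniform. Finally, each nonzero coordinate $u_m$ of a vector $u$ satisfies $|u_m|\log(\|u\|/|u_m|)\le\|u\|$. Hence the vector with coordinates $E(u_m)$ differs from $E(u)$ by $O(\|u\|)$. This proves (23).

*Step 5. The normal component is Lipschitz.* Let $j\ge1$ and $U\in C^{1,1}(R^N)$. Suppose that $\xi=\nabla(W+U)$ is tangent on $X_{j-1}$. We show that

$$\zeta(x)=Q_x\xi(x)$$

is Lipschitz on $X_j$. The constants may now depend on $U$. Note that (19) and (22) hold with $\xi$ in place of $\nabla W$.

Let $x,z\in S_j$ be distinct, and put $r=d_{j-1}(x)$ and $\delta=\|z-x\|$. Form a chain of points as follows. Start with $y_0=x$. If $y_k\in S_l$ with $l\ge1$, let $y_{k+1}$ be a point of $X_{l-1}$ nearest to $y_k$, and put $r_k=\|y_k-y_{k+1}\|=d_{l-1}(y_k)$. The chain ends at some $y_m\in X_0$ with $1\le m\le N$. By minimality, $y_k-y_{k+1}\perp T_{y_{k+1}}$.

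Apply Step 4 to the points $z,y_0,\dots,y_m$, obtaining vectors $v,v_0,\dots,v_m$. Put $e_k=\xi(y_k)-v_k$. The logarithmic terms in (22) and (23) cancel, and so

$$\|e_k-e_{k+1}\|\le Cr_k .$$

Moreover $e_k\in T_{y_k}$ for $k\ge1$, and $e_m=0$.

For $k=m,\dots,1$ we find a tangent field $\eta_k$ on $X$ with $\eta_k(y_k)=e_k$ and $\operatorname{Lip}\eta_k\le C$. Take $\eta_m=0$. Given $\eta_{k+1}$, the vector $e_k-\eta_{k+1}(y_k)$ lies in $T_{y_k}$ and has norm at most $Cr_k$. Adding to $\eta_{k+1}$ the field (13) for this vector gives $\eta_k$.

With $\eta=\eta_1$ and $e=e_0-\eta(x)$, we now have

$$\xi(x)=v_0+\eta(x)+e,\qquad \|e\|\le Cr. \tag{24}$$

The first two terms are tangent. Hence $\zeta(x)=Q_xe$, and $\|\zeta(x)\|\le Cd_{j-1}(x)$. (This bound does not involve $z$.) It is the Lipschitz estimate for pairs with one point in $X_{j-1}$, where $\zeta=0$.

For the pair $x,z$ we use (19), then (23) and (24):

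$$\xi(z)=\xi(x)+E(z-x)-G(z-x)+O(\delta)=v+\eta(z)+e-G(z-x)+O(\delta).$$

Apply $Q_z$. By (20), $\zeta(z)=Q_ze+O(\delta)$. By (14), $\|(Q_z-Q_x)e\|\le C(\delta/r)\,r$. Thus $\|\zeta(z)-\zeta(x)\|\le C\delta$.

*Step 6. Removing the normal component.* For $j\ge1$, we first cover $S_j$ by finitely many subsets $A$ on each of which

$$\|Q_x(z-x)\|\le C\|z-x\|^2/d_{j-1}(x)\qquad(x,z\in A). \tag{25}$$

Let $\kappa=c/(2\sqrt N)$. For each integer $k$, cut the set $\{x\in S_j:2^{-k-1}<d_{j-1}(x)\le2^{-k}\}$ into pieces by the grid of half-open cubes of side $\kappa2^{-k}$. A piece containing $y$ lies in $B(y,c\,d_{j-1}(y))$. So it is covered by at most $M$ of the graphs of Step 1, which we number.

Label each point of the piece by the parity of $k$, the parities of the integer coordinates of its cube, and the number of a graph containing it. There are finitely many labels. Let $A$ be the set of points of $S_j$ with a given label. Two points of $A$ in the same piece satisfy (25) by (16). For two points of $A$ in different pieces, the parities force $\|z-x\|\ge\kappa\,d_{j-1}(x)$, and then (25) is trivial.

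We now construct $U\in C^{1,1}$ such that $\nabla(W+U)$ is tangent on all of $X$. Start with any $U$ for which $\nabla U=-\nabla W$ on the finite set $X_0$. Suppose that tangency holds on a set $Y$ with $X_{j-1}\subset Y\subset X_j$, and let $A$ be one of the sets covering $S_j$. By Step 5, $\zeta$ is Lipschitz on $X_j$, and it vanishes on $Y$. We check that

$$|\langle\zeta(x),z-x\rangle|\le C\|z-x\|^2\qquad(x,z\in Y\cup A).$$

If $x\in Y$, the left side is zero. If $z\in Y$, then $\|\zeta(x)\|\le C\|z-x\|$. If both points are in $A$, use (25), together with $\zeta(x)\perp T_x$ and $\|\zeta(x)\|\le Cd_{j-1}(x)$.

By (D) there is $U_1\in C^{1,1}$ with $\nabla U_1=\zeta$ on $Y\cup A$. Replacing $U$ by $U-U_1$ gives tangency on $Y\cup A$. Finitely many such replacements exhaust $X$.

*Step 7. Conclusion.* With this $U$, let $\xi=\nabla(W+U)$, and let $V(x)=(W+U)(x,0)-(W+U)(0,0)$. Let $\mathcal U$ be an open ball about $0$ in $R^n$, of radius $\rho<1/4$. Take $\rho$ so small that $(x,0)$ and all $(x,g_i(x))$ lie in $X$ for $x\in\mathcal U$.

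The set $X\cap(R^n\times\{0\})$ is a union of strata, so tangency gives $\xi(x,0)=(\nabla V(x),0)$. Also $T_0=\{0\}$ and $\xi(0)=0$. Hence (22), with base point $0$, gives (10).

Since $G$ is positive semidefinite, (19) gives

$$\langle\nabla V(z)-\nabla V(x),z-x\rangle\le\delta^2(\ell(\delta)+C),\qquad\delta=\|z-x\|.$$

Integration along the segment from $x$ to $z$ gives (11).

In (21), taken at $(x,0)$, we have $\alpha_0\le2\rho$, $\beta_0=1/2$ and $P_{y_0}=0$. Therefore $\ell(\delta)I-G\ge\ell(4\rho)I$. For small $\rho$, (19) then shows that $\nabla V$ is monotone, so $V$ is convex.

Finally let $g=g_i$, and suppose that $g$ is differentiable at $x\in\mathcal U$. The vector $(0,g(x))$ is orthogonal to $T_{(x,0)}$. By (22),

$$\xi(x,g(x))=\bigl(\nabla V(x),\,E(g(x))\bigr)+O(|g(x)|).$$

This vector is tangent to a stratum contained in the graph of $g$. So its last coordinate is the inner product of $\nabla g(x)$ with its first $n$ coordinates. As $\nabla g$ is bounded, (12) follows for $s=\nabla g(x)$. Taking limits and convex combinations extends it to all $x\in\mathcal U$ and $s\in\partial g(x)$. *Q.E.D.*

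**2.2** *Method* (5). We can now dispense with (9).

**THEOREM 2.** *Assumptions: $g_1,\dots,g_p$ are tame near $a\in R^n$ and vanish at $a$; $0<\varepsilon<2$ and $0<\gamma<1$.*

*Conclusions: There is $\rho>0$ such that every sequence* (5), (6) *with $x_0\in B(a,\rho)$ has the following properties.*

(i) *$s_{\nu i}\ne0$ whenever $g_i(x_\nu)\ne0$.*

(ii) *The sequence satisfies*

$$\|x_\nu-a\|\le(1+\gamma)\|x_0-a\|\quad\text{for all }\nu,\qquad \varepsilon\sum_{\nu=0}^\infty\sum_{i=1}^p h_{\nu i}\|u_{\nu i}\|^2\le(1+\gamma)\|x_0-a\|^2. \tag{26}$$

(iii) *It converges to a point $x^*$, and $g_i(x^*)=0$ for every $i$ with $\sum_\nu h_{\nu i}=\infty$.*

*Proof.* Let $V$ be given by Theorem 1, and let $L$ be a common Lipschitz constant of the $g_i$. Integrating (10) gives

$$V(x)=\tfrac12\|x-a\|^2\bigl(\ell(\|x-a\|)+O(1)\bigr). \tag{27}$$

Consider one step $x^+=x-\sum h_iu_i$ from a point $x$ with $t=\|x-a\|$ small and positive. Indices with $g_i(x)=0$ contribute nothing. For the others put $\Lambda_i=\ell(|g_i(x)|)$, so that $\Lambda_i\ge\ell(t)-\log L$. By (12) and (10),

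$$|g_i(x)|(\Lambda_i-C)\le t\,(\ell(t)+C)\,\|s_i\|.$$

Hence $s_i\ne0$, and

$$|g_i(x)|/L\le\|u_i\|\le2t,\qquad \|x^+-a\|\le5t. \tag{28}$$

From (12) we also get $\langle\nabla V(x),u_i\rangle\ge\|u_i\|^2(\Lambda_i-C)$.

We may take the constant in (11) to be at least $3/2$. Then $\Phi(\delta)=\frac12\delta^2(\ell(\delta)+C)$ is convex and increasing on $[0,1]$, with $\Phi(0)=0$. Put $\theta=2-\varepsilon$. By (6) and the lower bound in (28),

$$\Phi(\|x^+-x\|)\le\sum_i\frac{h_i}\theta\,\Phi(\theta\|u_i\|)\le\frac\theta2\sum_ih_i\|u_i\|^2(\Lambda_i+C).$$

Substitute these estimates in (11). Since $1-\theta/2=\varepsilon/2$, we obtain

$$V(x^+)\le V(x)-\frac\varepsilon2\bigl(\ell(t)-C\bigr)\sum_ih_i\|u_i\|^2, \tag{29}$$

where $C$ now depends also on $\varepsilon$. In particular, $V$ does not increase in a step taken near $a$.

Let $t_0=\|x_0-a\|$ be small. If $t_0=0$, the sequence is constant. Otherwise (27) shows that $V(x)>V(x_0)$ whenever $(1+\gamma)t_0<\|x-a\|\le10t_0$. By (28) and (29), induction gives (i) and the first inequality in (26). Summing (29), and using (27) and $V\ge0$, we get

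$$\frac\varepsilon2\bigl(\ell(2t_0)-C\bigr)\sum_{\nu,i}h_{\nu i}\|u_{\nu i}\|^2\le\frac12t_0^2\bigl(\ell(t_0)+C\bigr).$$

For small $t_0$ this is the second inequality in (26).

To prove (iii), let $b$ be a cluster point of the sequence, and let $I=\{i:g_i(b)=0\}$. The $g_i$ are tame near $b$ as well. Apply Theorem 1 at $b$ to the functions $g_i$, $i\in I$, or to the zero function if $I$ is empty. Call the resulting function $V_b$. Take any $\sigma>0$ so small that:

- on $B(b,\sigma)$, the estimates (28) and (29) hold for $b$, $V_b$ and the indices in $I$, with $\ell(t)\ge C$ in (29);
- on $B(b,\sigma)$, $|g_i|\ge\mu$ for all $i\notin I$, with some $\mu>0$;
- on $B(b,6\sigma)$, $\|\nabla V_b\|\le1$, and $V_b>0$ except at $b$.

Let $x_\nu\in B(b,\sigma)$. For $i\notin I$ we have $\|u_{\nu i}\|\ge\mu/L$. So the part of the step which comes from these indices has length at most

$$\Delta_\nu=(L/\mu)\sum_ih_{\nu i}\|u_{\nu i}\|^2,$$

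and $\sum\Delta_\nu<\infty$ by (26). The remaining part of the step leads to a point of $B(b,5\sigma)$ and does not increase $V_b$. For large $\nu$, therefore,

$$x_\nu\in B(b,\sigma)\ \Longrightarrow\ x_{\nu+1}\in B(b,6\sigma)\ \text{ and }\ V_b(x_{\nu+1})\le V_b(x_\nu)+\Delta_\nu .$$

Since $b$ is a cluster point, there are arbitrarily large $k$ with $x_k\in B(b,\sigma)$ and

$$V_b(x_k)+\sum_{\nu\ge k}\Delta_\nu<\min\{V_b(x):\sigma\le\|x-b\|\le6\sigma\}.$$

By induction, all iterates after such an $x_k$ stay in $B(b,\sigma)$. As $\sigma$ can be taken arbitrarily small, $x_\nu\to b$.

If $i\notin I$, then $\|u_{\nu i}\|\ge\mu/L$ for all large $\nu$, and (26) forces $\sum_\nu h_{\nu i}<\infty$. *Q.E.D.*

**2.3** *Error bounds.* With $\gamma=0$, the inequalities (26) are the standard consequences of (9) in the convex case. For one equation and unit weights we may take $\varepsilon=1$, and (26) and (28) give

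$$\min_{\nu<k}|g(x_\nu)|\le L\,\|x_0-a\|\sqrt{(1+\gamma)/k}. \tag{30}$$

Apart from $\gamma$, this is the familiar bound for Polyak's method on convex functions. The singularity at $a$ enters only through the radius $\rho$, for which the proof gives no explicit estimate.

## §3. Applications

**3.1** *One equation or inequality.* Here Theorem 2 applies to (8) itself.

**COROLLARY 1.** *Let $f$ be a real analytic scalar function near $a\in R^n$, and let $K$ be a closed interval containing $f(a)$. Alternatively, let $f$ be a holomorphic scalar function near $a\in\mathbb C^n$, and let $K\subset\mathbb C$ be closed, convex and subanalytic, with $f(a)\in K$. Then, from every $x_0$ sufficiently near $a$, the undamped iteration* (8) *converges to a point $x^*$ with $f(x^*)\in K$.*

*Proof.* In both cases the real Jacobian satisfies $f'f'^T=\|f'\|^2I$. So the step of (8) coincides with that of (7). Apply Theorem 2 with $p=1$ and unit weights. *Q.E.D.*

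In particular, the iteration $x_{\nu+1}=x_\nu-f(x_\nu)\nabla f(x_\nu)/\|\nabla f(x_\nu)\|^2$ is locally convergent at every zero of every real analytic function.

**3.2** *Systems.* The following is Theorem 2 for the functions (4).

**COROLLARY 2.** *Let $a$ solve Problem 1, and let $0<\varepsilon<2$. From every $x_0$ sufficiently near $a$, the iteration* (5), (6), (7) *converges, for any choice of nearest points and weights. If $\sum_\nu h_{\nu i}=\infty$ for all $i$, the limit solves Problem 1.*

For $p=1$ this solves the inclusion $f(x)\in K$, for analytic $f$ and closed subanalytic $K$, by the steps (7).

For scalar $f_i$, with $K_i=\{0\}$ or $K_i=(-\infty,0]$, it gives local convergence of the nonlinear Kaczmarz method to a solution. The system of equations and inequalities may be any consistent analytic one. The rows may be taken in any order that uses each of them infinitely often.

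The corollary also covers incremental gradient steps $x_{\nu+1}=x_\nu-\alpha f_i'(x_\nu)^Tr$ with a constant $\alpha>0$, provided that $\alpha\|f_i'\|^2\le2-\varepsilon$ near $a$. Indeed, such a step has weight $h_{\nu i}=\alpha\|s_{\nu i}\|^2$, and $h_{\nu i}\|u_{\nu i}\|^2=\alpha g_i(x_\nu)^2$. By (26), the limit then satisfies every condition that is used infinitely often.

**3.3** *Successive projections.*

**COROLLARY 3.** *Let $K_1,\dots,K_p\subset R^n$ be closed subanalytic sets with a common point $a$, and let $0<\varepsilon\le1$. There is a neighborhood of $a$ such that every sequence*

$$x_{\nu+1}=x_\nu+h_\nu(y_\nu-x_\nu),\qquad y_\nu\in P_{K_{i(\nu)}}(x_\nu),\qquad \varepsilon\le h_\nu\le2-\varepsilon, \tag{31}$$

*started in it converges. The indices $i(\nu)$ are arbitrary, and the limit lies in every set that is used infinitely often.*

*Proof.* Take $f_i(x)=x$ in Theorem 2. The correction (7) is then $x_\nu-y_\nu$. *Q.E.D.*

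The path need not have finite length. For the line $t_2=0$ and the parabola $t_2=t_1^2$, a pair of projections takes $(t,0)$ to $(t',0)$, where $t'+2t'^3=t$. After $k$ such pairs $t^2\sim1/(4k)$. The steps are therefore of order $1/k$.

**3.4** *Limits of the theorem.*

(i) *The full Jacobian.* Corollary 1 fails for two real equations. Let

$$f(t_1,t_2)=\bigl(t_1,\ t_1^2+q(t_2)\bigr),\qquad q(t)=7t^2-3t^4,\qquad K=\{0\}.$$

The origin is an isolated zero. Where $q'(t_2)\ne0$, iteration (8) maps $(t_1,t_2)$ to

$$\Bigl(0,\ t_2-\frac{q(t_2)-t_1^2}{q'(t_2)}\Bigr).$$

For small $t_2>0$, choose $t_1$ with $t_1^2=q(t_2)+(1-t_2)q'(t_2)$. These starting points tend to the origin as $t_2\to0$, and each of them is mapped to $(0,1)$. Since $q(\pm1)=4$ and $q'(\pm1)=\pm2$, the iteration then alternates between $(0,1)$ and $(0,-1)$.

(ii) *Subanalyticity.* Let $\phi(t)=e^{-1/t^2}\sin^2(1/t)$, with $\phi(0)=0$. This $C^\infty$ function has critical points with $\phi>0$ arbitrarily near $0$. The method (5) does not move from such a point.

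Convexity of $K$ is no substitute for subanalyticity. For small $c>0$ the set $K=\{(t_1,t_2):|t_1|\le c,\ t_2\ge t_1^2+\phi(t_1)\}$ is convex. With $f(t)=(t,t^2)$, the $C^1$ function $d^2(f(t),K)$ has the same zeros near $0$ as $\phi$. It therefore has a positive critical value between any two consecutive zeros there.

(iii) *The remaining hypotheses.* For the non-Lipschitz function $g(t)=|t|^{1/2}$, a unit step sends $t$ to $-t$. So does a step of weight 2 for $g(t)=t$. Finally, the start must be near a solution: in (i), Newton's method for the single polynomial $q$ cycles between $1$ and $-1$.

## References

1. P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* **16** (2005), 531–547.

2. R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, *Linear Algebra Appl.* **120** (1989), 165–175.

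3. H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* **137** (2013), 91–129.

4. H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.* **38** (1996), 367–426.

5. H. H. Bauschke and D. Noll, On cluster points of alternating projections, arXiv:1307.2712. (An example in which alternating projections on general closed sets have a continuum of cluster points; compare Corollary 3.)

6. A. Ben-Israel, On iterative methods for solving nonlinear least squares problems over convex sets, *Israel J. Math.* **5** (1967), 211–224.

7. E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* **67** (1988), 5–42.

8. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

9. D. Davis, D. Drusvyatskiy and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv preprint, 2024.

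10. J.-P. Dedieu and M.-H. Kim, Newton's method for analytic systems of equations with constant rank derivatives, *J. Complexity* **18** (2002), 187–209.

11. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Transversality and alternating projections for nonconvex sets, *Found. Comput. Math.* **15** (2015), 1637–1651.

12. A. Griewank and M. R. Osborne, Analysis of Newton's method at irregular singularities, *SIAM J. Numer. Anal.* **20** (1983), 747–773.

13. P. W. Jones, Rectifiable sets and the traveling salesman problem, *Invent. Math.* **102** (1990), 1–15.

14. L. Lai and M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv preprint, 2025.

15. Y. Levin and A. Ben-Israel, Directional Newton methods in $n$ variables, *Math. Comp.* **71** (2002), 251–262.

16. A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, *Found. Comput. Math.* **9** (2009), 485–513.

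17. D. R. Luke, N. H. Thao and M. K. Tam, Quantitative convergence analysis of iterated expansive, set-valued mappings, *Math. Oper. Res.* **43** (2018), 1143–1176.

18. T. Mostowski, Lipschitz equisingularity, *Dissertationes Math.* **243** (1985).

19. N. Nguyen and G. Valette, Lipschitz stratifications in o-minimal structures, *Ann. Sci. École Norm. Sup.* **49** (2016), 399–421.

20. D. Noll and A. Rondepierre, On local convergence of the method of alternating projections, *Found. Comput. Math.* **16** (2016), 425–455.

21. A. Parusiński, Lipschitz stratification of subanalytic sets, *Ann. Sci. École Norm. Sup.* **27** (1994), 661–696.

22. B. T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.* **9** (1969), 14–29.

23. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

24. Q. Wang, W. Li, W. Bao and X. Gao, Nonlinear Kaczmarz algorithms and their convergence, *J. Comput. Appl. Math.* **399** (2022), 113720.

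25. R. Yuan, A. Lazaric and R. M. Gower, Sketched Newton–Raphson, *SIAM J. Optim.* **32** (2022), 1555–1583.

26. Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, *Math. Comp.* **92** (2023), 2795–2824.
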